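# Optimal Sharing of Experience for Parallel Off-policy Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns $M$ value functions off-policy can use the same transitions for all of them. We determine how much this saves, in the minimax sense, when the value functions are linear in $d$ shared features. Let $\gamma$ be the discount, let $\chi$ bound the second moment of the one-step importance ratios, and put $\omega=\log\chi/\log(1/\gamma)$. The number of transitions that must be used to reach accuracy $\varepsilon$ is

$$\frac{d}{\varepsilon^2}\,\min\{M,\ d^{\omega/2},\ \varepsilon^{-\omega}\}^{\max\{0,\,1-4/\omega\}},$$

up to logarithmic factors. For arbitrary target policies on a finite action set, the bounds match up to constants whenever $\omega\ne4$. The lower bound holds for every algorithm, even one that knows the dynamics. The upper bound is attained by Importance Resampling with on-policy TD(0), from a buffer filled by an explicit intermediate policy. It makes $O(d/\varepsilon^2)$ updates per value function for every $M$, while reweighting needs polynomially more when $\omega>4$. Without shared features, the exponent $1-4/\omega$ becomes $1-2/\omega$.

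## 1 Introduction

Some reinforcement learning agents try to answer many questions about their future at once. In the Horde architecture (Sutton et al., 2011), each question is a General Value Function (GVF) with its own target policy. All of them are learned from the same experience, on the same features. The appeal is an economy of scale: $M$ predictions should need much less than $M$ times the experience of one.

Importance Resampling (IR) was proposed for such agents by Schlegel et al. (2019). It draws transitions from a replay buffer in proportion to their importance sampling (IS) ratios, and then makes ordinary on-policy updates. Its authors analyzed the bias and variance of an update at fixed weights, and observed that IR needs fewer updates than reweighting. They closed by suggesting that resampling would help in learning many value functions, perhaps with an intermediate sampling policy. This raises three questions. Which experience should the value functions share? How much of it do they need? And does resampling provably save updates?

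Sharing data across policies has mostly been studied without value function approximation. Kearns et al. (1999) and Jia et al. (2023) reuse trajectories across a policy class over a finite horizon. Dann et al. (2023), Chen et al. (2025) and Russo and Pacchiano (2025) give instance-dependent bounds for tabular problems. Dragazis et al. (2026) treat linear bandits.

When the value functions are only assumed to be linear, the best-known results are negative. A well-conditioned dataset can be exponentially uninformative (Wang et al., 2021). If nothing bounds the IS ratios, so can the best dataset gathered before the target policy is known (Zanette, 2021). To our knowledge, no earlier result gives the dependence on $M$ in this setting.

In this work, we answer all three questions with matching upper and lower bounds. We show that:

- (a) additional predictions cost at most a constant factor in experience when $\gamma^4\chi<1$;
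- (b) when $\gamma^4\chi>1$, the cost grows as a fractional power of $M$, and then saturates at a polynomial in $d$;
- (c) resampling attains this cost with a number of updates per value function that does not grow with $M$, which reweighting cannot do;
- (d) sharing the features improves the exponent of $M$.

## 2 Background

We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$ and discount $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$. GVF $j\in\{1,\dots,M\}$ has a target policy $\pi_j$ and a possibly random cumulant $C^j\in[-1,1]$, emitted on each transition. Its value function is

$$V_j(s)=\mathbb E_{\pi_j}\Big[\sum_{t\ge0}\gamma^tC^j_{t+1}\ \Big|\ S_0=s\Big].$$

The features $\phi:\mathcal S\to\mathbb R^d$ define approximations $V_\theta=\phi^\top\theta$. The problem is *realizable* if each $V_j$ equals some $V_\theta$. Errors are measured by $\|f\|_\nu^2=\sum_s\nu(s)f(s)^2$, for a given state distribution $\nu$. Actions are chosen by a behavior policy $\mu$, and the IS ratios are $\rho_j(s,a)=\pi_j(a|s)/\mu(a|s)$.

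**Assumption 1.** The behavior chain is irreducible, and $\mu(a|s)>0$ whenever some $\pi_j(a|s)>0$. For a constant $\chi>1$, $\ \mathbb E_\mu[\rho_j^2\mid s]\le\chi$ for all $j$ and $s$.

Thus $1/\chi$ is the usual effective fraction of the sample size. Under uniform behavior, every target policy satisfies the bound with $\chi=|\mathcal A|$.

A *learner* knows $\phi$, $\nu$, $\gamma$ and the policies. It may watch the states and actions of the behavior trajectory for as long as it likes. It adaptively selects at most $n$ of the observed transitions for its buffer, and sees cumulants only on those. So $n$ counts the distinct transitions used for learning, and the time spent waiting for them is not charged.

The learner is *$\varepsilon$-accurate* if its outputs satisfy $\mathbb P(\|\hat V_j-V_j\|_\nu\le\varepsilon)\ge9/10$ for each $j$. Let $n^*(M,d,\varepsilon)$ be the least $n$ for which some learner is $\varepsilon$-accurate on all realizable problems satisfying Assumption 1.

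Throughout, $(x)_+=\max\{x,0\}$ and

$$\omega=\frac{\log\chi}{\log(1/\gamma)}.$$

Constants in $O$, $\Omega$ and $\Theta$ depend only on $\gamma$ and $\chi$.

## 3 Shared Importance Resampling

In this section, we describe Shared IR and show that it is optimal. The algorithm fills one buffer, from which each GVF resamples with its own priorities. It does not estimate the dynamics.

We may assume that the features span $\mathbb R^d$. By Kiefer and Wolfowitz (1960), some state distribution $\xi_G$ satisfies $\phi(s)^\top(\mathbb E_{\xi_G}\phi\phi^\top)^{-1}\phi(s)\le d$ for all $s$. Let $\xi=(\nu+\xi_G)/2$, and change coordinates so that $\mathbb E_\xi\phi\phi^\top=I$. Then

$$\|V_\theta\|_\xi=\|\theta\|,\qquad \|\phi(s)\|^2\le2d\quad\text{for all }s. \tag{1}$$

Let $L\ge1$ be the least integer with $\gamma^{2L}\le\max\{1/(16d),\ \varepsilon^2/H^2\}$. Define

$$N_k=\min\{M,\chi^{k+1}\},\qquad Z=\sum_{k<L}\gamma^{2k},\qquad \Lambda=2\Big(\sum_{k<L}\gamma^{2k}\sqrt{N_k}\Big)^2 .$$

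The $n$ buffer entries are generated independently, as follows.

1. Draw a depth $k\in\{0,\dots,L-1\}$ with probability $p_k\propto\gamma^{2k}\sqrt{N_k}$, and a state $S_0\sim\xi$.
2. Choose $\mu$ with probability $1/2$, and otherwise a uniformly random target policy. This mixture is the *intermediate policy*.
3. Extract from the behavior trajectory a segment of $k+1$ steps from $S_0$, distributed according to the chosen policy (Appendix A).
4. Store the last transition of the segment. Its priority for GVF $j$ is

$$w_j=\frac{\gamma^{2k}}{p_k}\frac{W_j}{\bar W},\qquad W_j=\prod_{t=0}^k\rho_j(S_t,A_t),\qquad \bar W=\frac12+\frac1{2M}\sum_{i=1}^MW_i .$$

Each GVF starts at $\theta_0=0$ and makes $T$ updates. For each update it draws a stored transition $(S,C,S')$ with probability proportional to its priority, and sets

$$\theta_{t+1}=\mathrm{Proj}_{\mathcal K}\Big(\theta_t+\frac{32Z}{t+8}\big(C+\gamma V_{\theta_t}(S')-V_{\theta_t}(S)\big)\phi(S)\Big),$$

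where $\mathcal K=\{\theta:\|V_\theta\|_\infty\le2H\}$. No ratio appears in the update, and the learning rate does not depend on the policies.

Several ingredients are borrowed. The weights $\gamma^{2k}$ are the emphatic weights of Sutton et al. (2016), with the decay $\gamma^2$ that Hallak et al. (2016) showed to suffice for contraction. Truncating such weights is due to Zhang and Whiteson (2022) and Guan et al. (2022). Starting from an optimal design follows Lattimore et al. (2020), and step 2 is a defensive mixture (Hesterberg, 1995). Proofs of the results below are in Appendix B.

### 3.1 Error of Shared IR

The first result does not require realizability. It involves no mixing time, condition number or state distribution ratio.

**Theorem 3.1.** There is a universal constant $c$ with the following property. Let $\varepsilon\in(0,1]$ and $\zeta_j=\min_\theta\|V_\theta-V_j\|_\infty$. If $n\ge cH^2\Lambda d/\varepsilon^2$ and $T\ge H^4d/\varepsilon^2$, then for each $j$, with probability at least $9/10$,

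$$\|V_{\theta_T}-V_j\|_\nu^2\le c\,(\varepsilon^2+H\zeta_j^2).$$

The number of GVFs and the policy mismatch enter only through $\Lambda$, and so affect only the buffer size.

### 3.2 Optimal Buffer Size

Our main result is that no other way of selecting or using transitions does substantially better.

**Theorem 3.2.** Let $M,d\ge1$, $\varepsilon\in(0,1/6]$ and $Q=\min\{M,d^{\omega/2},\varepsilon^{-\omega}\}$. Then

$$n^*(M,d,\varepsilon)=\Theta\Big(\frac d{\varepsilon^2}\,Q^{(1-4/\omega)_+}\Big),$$

with two logarithmic exceptions:

- if $\omega=4$, the upper bound has an extra factor $(1+\log Q)^2$;
- if $\omega>4$ and $\chi$ is not an integer, the lower bound loses a factor $(1+\log Q)^{4\omega}$.

Shared IR attains the upper bound. The lower bound holds with uniform behavior, with $\nu$ its stationary distribution, and with the dynamics known. For integer $\chi$, it uses exactly $\chi$ actions. For integer $\chi\ge3$, it holds up to a factor $1+\log Q$ even if all GVFs have the same cumulant.

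The lower bound also applies to a learner that queries a simulator $n$ times. Shared IR needs at most $L=O(1+\log d)$ simulator calls per entry. The theorem therefore gives the simulator sample complexity as well, up to logarithms.

The exponent can be understood as follows. In $k$ steps, the policies can separate into about $\min\{M,\chi^k\}$ branches. A cumulant at the end of a branch is discounted by $\gamma^k$, so it must be sampled about $\gamma^{2k}/\varepsilon^2$ times. Representing one such family of branches takes about $\gamma^{-2k}$ shared features, so $d\gamma^{2k}$ independent families fit. The product is $(d/\varepsilon^2)\gamma^{4k}\min\{M,\chi^k\}$. Maximizing over depths with $\gamma^k\ge\max\{\varepsilon,d^{-1/2}\}$ gives the formula.

The condition $\gamma^4\chi<1$ is implicit in Hallak et al. (2016), as the range in which their sufficient conditions for contraction and for finite variance are compatible. Theorem 3.2 shows that it is a boundary for all algorithms.

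Since the cost saturates in $M$, the target policies need not be known in advance.

**Corollary 3.2.1.** Let $\omega\neq4$. One can select $O(d^{\max\{1,\,\omega/2-1\}}/\varepsilon^2)$ transitions without knowing the target policies, keeping the states and actions of their segments. From these, IR is $\varepsilon$-accurate for any realizable GVF that satisfies Assumption 1 and whose cumulant was recorded. The exponent of $d$ is optimal for $\varepsilon\le\min\{1/6,d^{-1/2}\}$.

So bounded ratios replace the exponential barrier of Zanette (2021) with a polynomial of known degree.

### 3.3 Number of Updates

Call a learner a *reweighting learner with $T$ updates* if all GVFs process the same $T$ transitions, with arbitrary weights and update rules, and no other cumulants are consulted. We also include learners in which each GVF separately draws $T$ transitions uniformly from a common buffer, filled without consulting cumulants. This covers the mini-batch forms of IS, weighted IS and V-trace.

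**Theorem 3.3.** On realizable problems, Shared IR is $\varepsilon$-accurate with $T=O(d/\varepsilon^2)$ updates per GVF. A reweighting learner that is $\varepsilon$-accurate on all realizable problems has $T\ge n^*(M,d,\varepsilon)$.

For $\omega>4$, the ratio is $Q^{1-4/\omega}$, up to the logarithm in Theorem 3.2. This establishes, in the worst case over parallel prediction problems, the saving in updates that Schlegel et al. hypothesized.

### 3.4 Benefit of Shared Features

Two variants show what the shared representation contributes. With *private features*, each $V_j$ is realizable in its own $d$ features. In the *agnostic* variant, nothing is realizable, and the goal is the $\nu$-projection of each $V_j$ onto the shared features. This projection is the target of Monte Carlo regression.

**Theorem 3.4.** Let $\varepsilon\in(0,1/6]$ and $Q'=\min\{M,\varepsilon^{-\omega}\}$. In both variants, the minimax number of transitions is

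$$\Theta\Big(\frac d{\varepsilon^2}\,Q'^{\,(1-2/\omega)_+}\Big),$$

except for an extra factor $(1+\log Q')^2$ in the upper bound when $\omega=2$. A Monte Carlo estimator attains the upper bound.

In the exponent of $M$, bootstrapping on adequate shared features thus has the same effect as squaring the discount.

## 4 Worked Examples

The table evaluates the exponents for several settings. They are worst-case values computed from the theorems.

| $\gamma$ | $\chi$ | $\omega$ | Growth in $M$, shared features | Growth in $M$, private features | Dependence on $d$ for unlimited $M$, shared features |
|---|---|---|---|---|---|
| 0.9 | 1.5 | 3.85 | constant | $M^{0.48}$ | $d$ |
| 0.9 | 2 | 6.58 | $M^{0.39}$ | $M^{0.70}$ | $d^{2.29}$ |
| 0.9 | 4 | 13.16 | $M^{0.70}$ | $M^{0.85}$ | $d^{5.58}$ |
| 0.99 | 1.1 | 9.48 | $M^{0.58}$ | $M^{0.79}$ | $d^{3.74}$ |
| 0.99 | 4 | 137.9 | $M^{0.97}$ | $M^{0.99}$ | $d^{68.0}$ |

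The third row has the discount and number of actions of the Four Rooms experiments of Schlegel et al. The last row shows a limit to the economy of scale. With long horizons and very different policies, sharing can save almost nothing.

## 5 Conclusion

We determined how many transitions are needed to learn many value functions off-policy with linear features. An explicit intermediate policy selects them, and resampling with on-policy TD(0) uses them optimally. Resampling also keeps the number of updates per value function independent of the number of value functions, which reweighting cannot do when $\gamma^4\chi>1$.

Some questions remain. We did not bound the time spent waiting for rare starting states, or optimize the cost of computing the design, priorities and projection. The constants in our bounds do not match as $\gamma\to1$. A natural next step is to find the best tradeoff between the length of the behavior trajectory and the number of transitions selected from it.

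## A Filling the Buffer

Segments are extracted by rejection sampling, as in Mandel et al. (2016). Let $\rho_{\max}\ge1$ be the largest IS ratio, and let $\pi$ be the policy chosen in step 2. Wait until the trajectory visits $S_0$, and watch the next $k+1$ steps. Accept them with probability

$$\prod_{t=0}^k\frac{\pi(A_t|S_t)}{\rho_{\max}\,\mu(A_t|S_t)}.$$

After a rejection, wait for the next visit and try again. Each attempt succeeds with probability $\rho_{\max}^{-(k+1)}$, and an accepted segment has the law of $\pi$. Irreducibility ensures termination, and the strong Markov property makes the entries independent.

**Lemma A.1.** For every bounded function $G$ of the segment,

$$\mathbb E\Big[\frac{W_j}{\bar W}G\,\Big|\,k,S_0\Big]=\mathbb E_{\pi_j}[G\mid S_0],\qquad \mathbb E\Big[\frac{W_j^2}{\bar W^2}\,\Big|\,k,S_0\Big]\le2N_k .$$

Consequently, $\mathbb Ew_j=Z\in[1,H]$ and $\mathbb Ew_j^2\le\Lambda$.

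*Proof.* Given $k$ and $S_0$, the segment has density $\bar W$ relative to the behavior law. This gives the identity, and shows that the second moment is $\mathbb E_\mu[W_j^2/\bar W]$. Since $\bar W\ge1/2$, this is at most $2\chi^{k+1}$, by applying Assumption 1 at each step. Since $\bar W\ge W_j/(2M)$, it is also at most $2M$. Finally, $\mathbb Ew_j^2\le\sum_k2\gamma^{4k}N_k/p_k=\Lambda$. ∎

## B Additional Theoretical Results and Proofs

### B.1 Error of Shared IR

*Proof of Theorem 3.1.* Fix a GVF and drop its index. From now on, $w_i$ is its priority for entry $i$. Let $\theta^*$ attain $\zeta$. Since $\zeta\le\|V\|_\infty\le H$, we have $\theta^*\in\mathcal K$.

For $\theta\in\mathcal K$, write

$$x=\theta-\theta^*,\qquad u=V_\theta-V,\qquad e=V_{\theta^*}-V,\qquad f=\phi^\top x=u-e .$$

Then $\|u\|_\infty\le3H$ and $\|f\|_\infty\le4H$. The TD error $\delta_i(\theta)$ of entry $i$ satisfies $|\delta_i(\theta)|\le5H$. Define

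$$\hat h(x)=-\frac1n\sum_{i=1}^nw_i\,\delta_i(\theta)f(S_i),\qquad h(x)=\mathbb E\hat h(x).$$

**Step 1: the expected update.** By Lemma A.1 and the Bellman equation, with $S_0\sim\xi$,

$$h(x)=\sum_{k<L}\gamma^{2k}\,\mathbb E_\pi\big[f(S_k)\big(u(S_k)-\gamma u(S_{k+1})\big)\big].$$

For real numbers, $2(u-e)(u-y)=u^2-y^2-e^2+(u-e-y)^2$. Apply this with $y=\gamma u(S_{k+1})$ and drop the last square. The sum telescopes, giving

$$2h(x)\ge\|u\|_\xi^2-\gamma^{2L}\|u\|_\infty^2-Z\zeta^2 .$$

By (1), $\|u\|_\xi^2\ge\|x\|^2/2-\zeta^2$ and $\|u\|_\infty^2\le4d\|x\|^2+2\zeta^2$. By the choice of $L$, the term $\gamma^{2L}\|u\|_\infty^2$ is at most $\|x\|^2/4+\zeta^2/8$ or at most $9\varepsilon^2$. In either case,

$$2h(x)\ge\|x\|^2/4-3H\zeta^2-9\varepsilon^2. \tag{2}$$

**Step 2: a uniform bound for the buffer.** Split $\hat h(x)-h(x)=\ell^\top x+q(x)$. Here $\ell$ is the centered average of $-w_i\delta_i(\theta^*)\phi(S_i)$, and $q(x)$ is the centered average of

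$$w_if(S_i)\big(f(S_i)-\gamma f(S_i')\big)=w_i(x^\top a_i)^2-w_i(x^\top b_i)^2,$$

where $b_i=\gamma\phi(S_i')/2$ and $a_i=\phi(S_i)-b_i$. Put $\sigma=\sqrt{2d\Lambda/n}$. By independence, (1) and Lemma A.1, $\mathbb E\|\ell\|\le5H\sigma$.

For $q$, we use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). If $s_i$ are independent fair signs and $g_i$ are $\lambda$-Lipschitz with $g_i(0)=0$, then for any bounded set of vectors $t$,

$$\mathbb E\sup_t\Big|\sum_is_ig_i(t_i)\Big|\le2\lambda\,\mathbb E\sup_t\Big|\sum_is_it_i\Big|.$$

Let $\mathcal B=\{x\in\mathcal K-\theta^*:\|x\|\le\varepsilon\}$. On $\mathcal B$, $|x^\top a_i|\le6H$ and $|x^\top b_i|\le2H$. Omit entries with $w_i=0$, and take $g_i(t)=t^2/w_i$. This function is $12H$-Lipschitz on the range of $w_ix^\top a_i$, and $4H$-Lipschitz on the range of $w_ix^\top b_i$. Also $\|a_i\|\le\frac32\sqrt{2d}$ and $\|b_i\|\le\frac12\sqrt{2d}$. Symmetrization, contraction and Cauchy–Schwarz give

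$$\mathbb E\sup_{\mathcal B}|q|\le4\big(12H\cdot\tfrac32+4H\cdot\tfrac12\big)\varepsilon\sigma=80H\varepsilon\sigma .$$

So $Y=\varepsilon\|\ell\|+\sup_{\mathcal B}|q|$ has mean at most $85H\varepsilon\sigma$. The set $\mathcal K-\theta^*$ is convex and contains $0$, and $q$ is a quadratic form. Rescaling therefore gives

$$|\hat h(x)-h(x)|\le Y\,(1+\|x\|^2/\varepsilon^2)\qquad\text{for all }x\in\mathcal K-\theta^*.$$

Let $\bar w$ be the average priority. For $c$ large enough, the Markov and Chebyshev inequalities show that $Y\le\varepsilon^2/16$ and $\bar w\in[Z/2,2Z]$, jointly with probability at least $19/20$. On this event, (2) yields

$$\hat h(x)\ge\frac{\|x\|^2-B}{16}\quad\text{for all }x\in\mathcal K-\theta^*,\qquad B=24H\zeta^2+73\varepsilon^2 .$$

**Step 3: the resampled updates.** Condition on such a buffer. Projection onto $\mathcal K$ does not increase the distance to $\theta^*$, so

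$$\mathbb E[\|x_{t+1}\|^2\mid x_t]\le\|x_t\|^2-2\alpha_t\hat h(x_t)/\bar w+50H^2d\,\alpha_t^2,\qquad \alpha_t=\frac{32Z}{t+8}.$$

Let $D_t=\mathbb E\|x_t\|^2-B$ and $G=51200H^4d$. Then

$$D_{t+1}\le\Big(1-\frac{4Z/\bar w}{t+8}\Big)D_t+\frac G{(t+8)^2},\qquad 2\le4Z/\bar w\le8 .$$

Since $D_0\le4H^2\le G/8$, induction gives $D_t\le G/(t+8)$. Hence $\mathbb E\|x_T\|^2\le B+51200\varepsilon^2$. By Markov's inequality, $\|x_T\|^2$ is at most 20 times this bound with probability at least $19/20$. Finally, $\nu\le2\xi$ gives $\|V_{\theta_T}-V\|_\nu^2\le4\|x_T\|^2+2\zeta^2$. ∎

### B.2 Upper Bound on the Buffer Size

For $s\in\{1,2\}$ and $P=\min\{M,\chi^L\}$, we claim that

$$\Big(\sum_{k<L}\gamma^{sk}\sqrt{N_k}\Big)^2=O\big(P^{(1-2s/\omega)_+}\big), \tag{3}$$

with an extra factor $(1+\log P)^2$ if $\omega=2s$. Indeed, up to a factor $\sqrt\chi$, the $k$-th term is $\chi^{k(1/2-s/\omega)}$ while $\chi^k\le M$. After that, the terms decay geometrically. Summing the two parts proves (3).

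The choice of $L$ gives $\chi^L=\gamma^{-\omega L}=O(\min\{d^{\omega/2},\varepsilon^{-\omega}\})$. Theorem 3.1, applied with $\varepsilon/\sqrt c$, and (3) with $s=2$ now prove the upper bound in Theorem 3.2.

For Corollary 3.2.1, always choose $\mu$ in step 2, and set $\bar W=1$ and $N_k=\chi^{k+1}$. Lemma A.1 remains true. The proofs then apply with $M=\infty$, and the priorities can be computed once a target policy is named. Optimality follows from Theorem 3.2 with $M\ge d^{\omega/2}$.

### B.3 A Testing Lemma

The lower bound hides each value function in rarely informative cumulants, whose effect reaches other states through geometric discounting. Such amplification appears in Wang et al. (2021) and Zanette (2021). Nearly orthogonal features are used in the lower bounds of Du et al. (2020) and Weisz et al. (2021). The additional requirement here is that all the Bellman equations hold exactly, with very few shared features. We achieve this by letting the target policies absorb the approximation error.

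A *template* consists of a finite set $X$, a map $(x,a)\mapsto xa$ from $X\times\mathcal A$ to $X$, and a number $g\in[0,\gamma)$. It also has $m$ functions $U_j:X\to[1,\infty)$, and $m$ policies $\pi_j$ on $X$ whose ratios to the uniform policy are at most $\chi$. Its *residuals* are

$$R_j(x)=U_j(x)-g\sum_a\pi_j(a|x)U_j(xa).$$

Given $r\ge1$, build an MDP with states $(i,\sigma,x)\in\{1,\dots,r\}\times\{\pm1\}\times X$. We call $i$ the *block*. With probability $g/\gamma$, action $a$ leads to $(i,\sigma,xa)$. Otherwise it leads to a uniformly random state. The behavior is uniform, and $\nu$ is its stationary distribution. Assumption 1 holds, and by symmetry each block has mass $1/r$.

Fix hidden signs $z\in\{\pm1\}^{m\times r}$. On leaving $(i,\sigma,x)$, the cumulants are independent signs, with $\mathbb EC^j=3\varepsilon\sigma z_{ji}R_j(x)$. Then

$$V_j(i,\sigma,x)=3\varepsilon\,\sigma z_{ji}\,U_j(x). \tag{4}$$

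Indeed, the right side averages to zero over a uniform state, so it satisfies the Bellman equation.

**Lemma B.1.** Suppose that $|R_j|\le R$ for all $j$, that $3\varepsilon R\le1/2$, and that at most $b$ residuals are nonzero at any $x$. A learner that is $\varepsilon$-accurate for every $z$ has

$$n>\frac{mr}{162\,b\,\varepsilon^2R^2}.$$

*Proof.* We use Assouad's method. Suppose that $n$ is at most this bound, and put $\Delta=3\varepsilon R$. Let $n_{ji}$ count the selected transitions from states of block $i$ with $R_j(x)\ne0$. Then $\sum_{j,i}n_{ji}\le bn$.

For $|y|\le\Delta\le1/2$, the KL divergence between signs with means $y$ and $-y$ is $y\log\frac{1+y}{1-y}\le4\Delta^2$. The dynamics do not depend on $z$. By the chain rule and Pinsker's inequality, flipping $z_{ji}$ changes the law of the observations by at most $(2\Delta^2\,\mathbb E_zn_{ji})^{1/2}$ in total variation. This holds for any adaptive selection, including simulator queries. By concavity, the average over $z,j,i$ is at most $(2\Delta^2bn/(mr))^{1/2}\le1/3$. So any estimates of the signs have average error probability at least $1/3$.

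Estimate $z_{ji}$ by the sign that makes (4) closer to $\hat V_j$ in $\nu$-norm on block $i$. Since $U_j\ge1$, a wrong sign contributes at least $9\varepsilon^2/r$ to $\|\hat V_j-V_j\|_\nu^2$. For some $z$ and $j$, the expected fraction of wrong blocks is at least $1/3$. This fraction then exceeds $1/5$ with probability at least $1/6$. In that case the error exceeds $\varepsilon$, which contradicts $\varepsilon$-accuracy. ∎

When $m<M$, we add identical copies of one GVF, which reveal nothing new.

Take $X$ to be a single point, with $m=1$, $g=0$, $U_1=1$ and $r=d$. The features $\sigma\mathbf e_i$, where $\mathbf e_i$ is the $i$-th basis vector, make (4) realizable. This gives the baseline

$$n^*(M,d,\varepsilon)=\Omega(d/\varepsilon^2), \tag{5}$$

which is the lower bound in Theorem 3.2 when $\omega\le4$.

### B.4 Ladders

Let $\beta=(1+1/\chi)/2<1$. A *ladder* of height $K\ge1$ is a finite set $X$ with a map $(x,a)\mapsto xa$ and *levels* $\ell_1,\dots,\ell_m:X\to\{0,\dots,K\}$, such that:

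1. $\ell_j(xa)\le\ell_j(x)+1$ always. When equality holds, we say that $a$ *promotes* $j$.
2. If $\ell_j(x)<K$, the fraction of actions that promote $j$ lies in $[1/\chi,\beta]$.
3. At each $x$, at most $b$ indices have level $K$.

Set

$$g=\gamma\,\frac{K+1}{K+2},\qquad \kappa=1+\frac2{1-\beta},\qquad v_k=\kappa g^{-k}-1 .$$

Then $\gamma^{-K}\le g^{-K}\le e\gamma^{-K}$, and $v_k$ increases from $v_0=2/(1-\beta)$.

**Lemma B.2.** Suppose that $|U_j(x)-v_{\ell_j(x)}|\le(1-\gamma)/2$ for all $j$ and $x$. Then there are policies that make the ladder a template with $|R_j|\le e\kappa\gamma^{-K}$, and with $R_j(x)=0$ whenever $\ell_j(x)<K$.

*Proof.* Let $k=\ell_j(x)<K$. If $a$ is uniform among the promoting actions, then

$$g\,\mathbb E v_{\ell_j(xa)}=gv_{k+1}=v_k+(1-g).$$

If $a$ is uniform among all actions, then

$$g\,\mathbb Ev_{\ell_j(xa)}\le\beta gv_{k+1}+(1-\beta)gv_k=v_k+(1-g)\big(\beta-(1-\beta)v_k\big)\le v_k-(1-g).$$

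Replacing $v_{\ell_j}$ by $U_j$ changes the residual by at most $1-\gamma\le1-g$. So $R_j(x)\le0$ under the first action distribution, and $R_j(x)\ge0$ under the second. Some mixture of the two has $R_j(x)=0$. Both have ratios at most $\chi$, and hence so does the mixture.

At level $K$, use the uniform policy. Since $1\le U_j\le\kappa g^{-K}$, the bound on $|R_j|$ follows. ∎

By Lemma B.1, a ladder with $m=\Theta(\chi^K)$, $m\le M$ and $b=O(1)$ therefore forces

$$n=\Omega\big(r\chi^K\gamma^{2K}/\varepsilon^2\big),\qquad\text{provided that }6e\kappa\varepsilon\le\gamma^K. \tag{6}$$

### B.5 Ladders with Few Features

We use the polynomial construction of DeVore (2007).

**Lemma B.3.** Let $N\ge2$, $\eta\in(0,1/2]$ and $t=\lceil\log N/\log(1/\eta)\rceil$. There are $N$ unit vectors, in dimension at most $(2t/\eta)^2$, whose pairwise inner products lie in $[0,\eta]$.

*Proof.* Take a prime $q\in[t/\eta,2t/\eta]$. There are $q^t\ge N$ polynomials of degree less than $t$ over $\mathbb F_q$. Assign to each the indicator of its graph in $\mathbb F_q^2$, divided by $\sqrt q$. Two distinct graphs share fewer than $t$ points. ∎

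**Lemma B.4.** For every $K\ge1$ there is a ladder with $m=\Theta(\chi^K)$ and $b=O(1)$, together with vectors $\psi(x),y_j\in\mathbb R^D$, such that

$$|\psi(x)^\top y_j-v_{\ell_j(x)}|\le(1-\gamma)/2\quad\text{for all }x,j.$$

If $\chi$ is an integer, the ladder has $\chi$ actions and $D=O(\gamma^{-2K})$. In general, $D=O(K^8\gamma^{-2K})$.

*Proof for integer $\chi$.* Let $|\mathcal A|=\chi$. Both $X$ and the set of indices are $\mathcal A^K$. The word $xa$ is obtained by deleting the first letter of $x$ and appending $a$.

Call $k\in\{0,\dots,K\}$ a *match* if the length-$k$ suffix $\mathrm{suf}_k(x)$ equals the length-$k$ prefix $\mathrm{pre}_k(j)$. Let $\ell_j(x)$ be the largest match. Appending a letter raises the level by at most one. Below level $K$, exactly one letter raises it. Only $j=x$ has level $K$. So this is a ladder with $b=1$.

For $k\ge1$, let $F_j(k)$ be the largest $l<k$ such that $\mathrm{pre}_l(j)$ is a suffix of $\mathrm{pre}_k(j)$. This is the failure function of Knuth et al. (1977). If $k$ is a match, the next smaller match is $F_j(k)$, whatever $x$ is. Put $c_{j0}=v_0$ and $c_{jk}=v_k-v_{F_j(k)}$. Then $0\le c_{jk}\le\kappa g^{-k}$, and telescoping gives

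$$v_{\ell_j(x)}=\sum_{k\text{ a match}}c_{jk}.$$

There are at most $\chi^{K+1}$ words of length at most $K$. Give each a vector $\mathbf u(\cdot)$ from Lemma B.3, with $\eta=g^K/(8\kappa H^3)$. Define

$$\psi(x)=\sum_{k=0}^Kg^{-k/2}\,\mathbf u(\mathrm{suf}_k(x)),\qquad y_j=\sum_{k=0}^Kg^{k/2}c_{jk}\,\mathbf u(\mathrm{pre}_k(j)).$$

In $\psi(x)^\top y_j$, pairs of equal words contribute exactly $v_{\ell_j(x)}$. The other pairs contribute at most

$$\eta\kappa\Big(\sum_{k\le K}g^{-k/2}\Big)^2\le4\eta\kappa H^2g^{-K}=\frac{1-\gamma}2,$$

where we used $1-\sqrt g\ge1/(2H)$. Since $\eta\le\gamma^K$, we have $t\le\lceil2\omega\rceil$. Hence $D=O(\gamma^{-2K})$.

*Proof for general $\chi$.* Let $c_0=2\chi/(\chi-1)$, $m=m_0=\lceil c_0\chi^K\rceil$ and $m_{k+1}=\lceil m_k/\chi\rceil$. Then $m_k\ge c_0$ for $k\le K$. It follows that $m_{k+1}/m_k\in[1/\chi,\beta]$. Also $m_K\le c_0+\sum_{i\ge0}\chi^{-i}\le2c_0$.

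An element of $X$ is a tuple $(I_0,\dots,I_K)$ of subsets of $\{1,\dots,m\}$, where $I_k$ has $m_k$ elements and is a union of at most $k+1$ intervals. The actions are $1,\dots,m!$. Action $a$ keeps $I_0$ and simultaneously replaces each $I_{k+1}$ by $m_{k+1}$ cyclically consecutive elements of the old $I_k$, starting at position $a\bmod m_k$. The new set is $I_k$ intersected with an interval or with the complement of one. It therefore has at most $k+2$ intervals.

Let $\ell_j(x)=\max\{k:j\in I_k\}$. Levels rise by at most one. From level $k<K$, a fraction $m_{k+1}/m_k$ of the actions promote $j$. So this is a ladder with $b=m_K$.

Let $\lambda=1+\lceil\log_2m\rceil=O(K)$. There are fewer than $4m$ dyadic subintervals of $\{1,\dots,2^{\lambda-1}\}$, and each index lies in $\lambda$ of them. The set $\{j:\ell_j(x)\ge k\}=I_k\cup\dots\cup I_K$ is a union of at most $(K+1)^2$ intervals. It thus has a partition $\mathcal P_k(x)$ into at most $2\lambda(K+1)^2$ dyadic intervals.

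Give each dyadic interval $J$ a vector $\mathbf u(J)$ from Lemma B.3. With $v_{-1}=0$, define

$$\psi(x)=\sum_{k=0}^K(v_k-v_{k-1})\sum_{J\in\mathcal P_k(x)}\mathbf u(J),\qquad y_j=\sum_{J\ni j}\mathbf u(J).$$

Pairs of equal intervals contribute exactly $v_{\ell_j(x)}$ to $\psi(x)^\top y_j$. The other pairs contribute at most $2\eta v_K\lambda^2(K+1)^2$. Choose $\eta$ so that this equals $(1-\gamma)/2$. Then $\eta\le\gamma^K$ and $1/\eta=O(K^4\gamma^{-K})$. So $t=O(1)$ and $D=O(K^8\gamma^{-2K})$. ∎

### B.6 Lower Bound on the Buffer Size

*Proof of the lower bound in Theorem 3.2.* By (5), we may assume $\omega>4$. Take the ladder of Lemma B.4, with $U_j(x)=\psi(x)^\top y_j$ and the policies of Lemma B.2. Let $r=\lfloor d/D\rfloor$. The feature vector of $(i,\sigma,x)$ has $\sigma\psi(x)$ in the $i$-th group of $D$ coordinates, and zeros elsewhere. By (4), every $V_j$ is exactly realizable.

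Write $D=O(K^p\gamma^{-2K})$, where $p=0$ for integer $\chi$ and $p=8$ otherwise. We need $m\le M$, $D\le d$ and $6e\kappa\varepsilon\le\gamma^K$. Since $\chi=\gamma^{-\omega}$, all three follow from

$$K^{p\omega/2}\chi^K\le c_1Q$$

for a small enough constant $c_1>0$. If no $K\ge1$ satisfies this inequality, then $Q=O(1)$ and (5) suffices. Otherwise, take the largest such $K$. Then $\chi^K=\Omega(QK^{-p\omega/2})$ and $K=O(\log Q)$. Using (6) and $r\ge d/(2D)$,

$$n^*=\Omega\Big(\frac d{\varepsilon^2}\,\frac{(\chi\gamma^4)^K}{K^p}\Big)=\Omega\Big(\frac d{\varepsilon^2}\,\frac{Q^{1-4/\omega}}{K^{p(\omega/2-1)}}\Big).$$

This is the claimed bound for both values of $p$.

**A single cumulant.** Let $\chi\ge3$ be an integer. There is a set $\mathcal J\subseteq\mathcal A^K$ of size $\Omega(\chi^K/K)$ in which no proper nonempty prefix of a word is a suffix of any word (see Blackburn, 2015). At the cost of a factor $\chi$, we may assume that all its words begin with the same letter $a_0$. Let $a_1,a_2$ be two other letters, and keep only the indices in $\mathcal J$.

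At $x=j\in\mathcal J$, every other index $j'$ has level $0$. Action $a_0$ promotes $j'$, and $a_1$ does not. Since $gv_0\le v_0-(1-g)$, the argument of Lemma B.2 makes $R_{j'}(x)=0$ with a mixture of $a_0$ and $a_1$ alone. Let $\pi_j$ take $a_2$ at $x=j$. Leave the policies unchanged at all $x\notin\mathcal J$.

Give the common cumulant mean $3\varepsilon\sigma z_{ji}R_j(j)$ when $a_2$ is taken at $(i,\sigma,j)$ with $j\in\mathcal J$, and mean zero otherwise. Each policy collects only its own nonzero means, so (4) still holds. Lemma B.1 holds with the same proof, and $m$ has decreased by a factor $O(K)$. ∎

### B.7 Number of Updates

*Proof of Theorem 3.3.* The first claim follows from Theorem 3.1. If all GVFs process the same $T$ transitions, the learner uses at most $T$ distinct transitions, so $T\ge n^*$.

Now suppose that they draw separately from a common buffer. Give all of them the same random draws. This leaves the law of each $\hat V_j$ unchanged. Accuracy is defined one GVF at a time, so it is preserved, and the first case applies. ∎

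### B.8 Private Features and Agnostic Prediction

*Proof of Theorem 3.4.* For the upper bound, let $L$ be the least integer with $H\gamma^L\le\varepsilon/2$. Fill the buffer with $S_0\sim\nu$ and $p_k\propto\gamma^k\sqrt{N_k}$, recording $S_0$ with each entry. For GVF $j$, let $\phi$ list a $\nu$-orthonormal basis for the span of its features. Let $\hat\theta$ be the buffer average of

$$\phi(S_0)\,\frac{\gamma^k}{p_k}\,\frac{W_j}{\bar W}\,C^j_{k+1}.$$

By Lemma A.1, $V_{\mathbb E\hat\theta}$ is the projection of the expected $L$-step return. It is therefore within $\varepsilon/2$ of the projection of $V_j$. The same lemma gives

$$\mathbb E\|\hat\theta-\mathbb E\hat\theta\|^2\le\frac{2d}n\Big(\sum_{k<L}\gamma^k\sqrt{N_k}\Big)^2 .$$

Markov's inequality and (3) with $s=1$ prove the upper bound in both variants.

For the lower bound, use the ladder of Lemma B.4 with $U_j=v_{\ell_j}$ and $r=d$. The private features $\sigma U_j(x)\mathbf e_i$ make $V_j$ realizable. In the agnostic variant, use the shared features $\sigma\mathbf e_i$. Projection onto them replaces $U_j$ in (4) by its $\nu$-average over the block. This average is at least $1$, so the proof of Lemma B.1 applies unchanged.

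In both variants, (6) gives $n=\Omega\big(d(\chi\gamma^2)^K/\varepsilon^2\big)$ whenever $\chi^K\le c_1Q'$. For $\omega>2$, take the largest such $K\ge1$. If there is none, or if $\omega\le2$, the construction for (5) gives the claim. ∎
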